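\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mo}{\mathcal{O}}
\newcommand{\om}{\omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Non-Asymptotic Analysis of Two Time-scale TDC\\
with General Smooth Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-linear TDC evaluates a policy by coupling a slow value parameter with a fast auxiliary vector. \citet{wang2021non} proved that its expected squared gradient norm decays as $\mo(1/\sqrt T)$ with i.i.d.\ samples and as $\mo(\log T/\sqrt T)$ with Markovian samples. Most of their proof concerns a recursion for the tracking error of the fast iterate. We give a self-contained proof of about two pages that needs no such recursion. The fast iterate performs stochastic ascent on a bounded function, and the projection step of the algorithm can only increase that function. One elementary inequality, applied to this function and to the objective, then gives the theorem. The proof treats both sampling models at once, covers the full range of step-sizes, and removes the factor $\log T$.
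\end{abstract}

\section{Introduction}

A basic task in reinforcement learning (RL) is to estimate the value function of one policy from data collected under another. Temporal-difference (TD) learning can diverge on this task, and it can also diverge when the value function is parameterized non-linearly \citep{baird1995,tsitsiklis1997}. TD with gradient correction (TDC) restores stability by following the gradient of the mean-square projected Bellman error (MSPBE). It was introduced for linear function classes by \citet{sutton2009} and for smooth ones by \citet{maei2009}.

\citet{wang2021non} obtained non-asymptotic bounds for off-policy non-linear TDC with one sample per update. Their proof follows the tracking error $\om_t-\om(\theta_t)$, where $\om(\theta)$ is the limit of the fast iterate when the slow one is frozen at $\theta$. Since this target moves, they differentiate it, prove that its Jacobian is Lipschitz, and solve a recursion for the error, once for each sampling model. The Markovian case also needs bounds over a mixing window and separate estimates of four bias terms.

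In this paper, we prove their main theorem, for the same algorithm and under the same assumptions, without these steps.

\subsection{Challenges and Contributions}

Three features of the problem have to be handled, and each takes a few lines.

\textbf{The moving target.} We measure the progress of the fast iterate by the function $f$ that it ascends. If $\bar G$ and $\bar H$ are the mean slow and fast updates, then $\nabla f=(\bar H-\bar G,\bar H)$. Boundedness of $f$ therefore controls $\bar H$ by $\bar G$, while boundedness of the MSPBE $J$ controls both $\nabla J$ and $\bar G$ by $\bar H$. Substituting one bound into the other proves the theorem. The Jacobian of $\om(\theta)$ is never computed or estimated.

\textbf{The projection step.} Projecting onto a convex set can decrease a concave function, even if the set contains the maximizer. This is an obstacle to working with $f$. We observe that, for the radius used in the algorithm, $f$ decreases along every ray from the origin once the ray has left the ball. The projection can thus be dropped from the one-step inequality.

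\textbf{The Markovian bias.} The noise enters through a single scalar function, whose bias we bound by a telescoping sum. No mixing window is chosen, so no logarithm appears, and i.i.d.\ sampling is a special case.

\subsection{Related Work}

\textbf{Tracking error analyses.} \citet{xu2021} analyzed non-linear TDC with large mini-batches. The single-sample method of \citet{wang2021non} was later applied to Greedy-GQ by \citet{wang2022}. For general coupled recursions, \citet{chen2021} and \citet{shen2022} obtained the rate $\mo(1/\sqrt T)$ by adding the squared tracking error to the objective, again using a Lipschitz Jacobian of the target. \citet{huang2024} removed that requirement by comparing with an auxiliary sequence. These general theorems ask for noise with zero or small conditional bias, which a Markovian trajectory does not provide.

\textbf{Minimax methods.} The function $f$ is the known saddle function of the MSPBE; see \citet{liu2015} for the linear case and \citet{wai2019,qiu2020} for the smooth case. The argument closest to ours is that of \citet{yang2022}, and the idea of using $f$ in place of the distance to its maximizer is taken from there. They use a potential $\max_\om f+c(\max_\om f-f)$ to analyze unconstrained alternating descent ascent with independent unbiased gradients and a fixed ratio of step-sizes. What we add is the treatment of the TDC update, which is not a descent step on $f$, of the projection, and of Markovian samples with step-sizes of different orders.

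\textbf{Markovian noise.} Conditioning on the iterate one mixing time earlier \citep{bhandari2018,srikant2019} costs a logarithmic factor. It is known that the Poisson equation avoids this loss \citep{benveniste1990,karimi2019}. Our Lemma~\ref{lem:bias} is an elementary finite-horizon form of that technique.

\section{Preliminaries}

\subsection{Markov Decision Process}

Fix a Markov decision process with state space $\mathcal S$, action space $\mathcal A$, transition kernel $\mathsf P$, rewards $r(s,a,s')\in[0,r_{\max}]$ and discount factor $\gamma\in[0,1]$. Let $\pi$ be the target policy, with Bellman operator $T^\pi$, and let $\pi_b$ be the behavior policy, with stationary state distribution $\mu$. We write $\nu$ for the law of a transition $O=(s,a,s')$ with $s\sim\mu$, $a\sim\pi_b(\cdot|s)$ and $s'\sim\mathsf P(\cdot|s,a)$.

In the \emph{i.i.d.\ setting}, $O_0,O_1,\dots$ are independent with law $\nu$. In the \emph{Markovian setting}, $O_t=(s_t,a_t,s_{t+1})$ are the consecutive transitions of one trajectory of $\pi_b$, started from any distribution. A bar over a function of $O$ denotes its average under $\nu$. Norms are Euclidean for vectors and operator norms for matrices.

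\subsection{Function Approximation}

The value function of $\pi$ is approximated within a smooth family $\{V_\theta:\theta\in\mR^N\}$. Given $\theta$ and $O=(s,a,s')$, we abbreviate
\[
\phi=\nabla V_\theta(s),\qquad \phi'=\nabla V_\theta(s'),\qquad
\delta=r(s,a,s')+\gamma V_\theta(s')-V_\theta(s),\qquad
\rho=\frac{\pi(a|s)}{\pi_b(a|s)},
\]
and we set $A_\theta=\mE_\nu[\phi\phi^\top]$, $u_\theta=\mE_\nu[\rho\delta\phi]$ and $\om(\theta)=A_\theta^{-1}u_\theta$.

\section{TDC with Non-Linear Function Approximation}

The projection in $L^2(\mu)$ of the Bellman error $T^\pi V_\theta-V_\theta$ onto the span of the coordinates of $\phi$ is $\phi^\top\om(\theta)$. Its squared norm is the MSPBE,
\[
J(\theta)=u_\theta^\top A_\theta^{-1}u_\theta .
\]
For $x=(\theta,\om)$, define the slow and fast update directions
\begin{align*}
G(x,O)&=\rho\delta\phi-\gamma\rho\,\phi'\phi^\top\om-(\rho\delta-\phi^\top\om)\nabla^2V_\theta(s)\,\om,\\
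H(x,O)&=(\rho\delta-\phi^\top\om)\phi .
\end{align*}
Let $\Pi_R$ be the Euclidean projection onto $B_R=\{\om:\|\om\|\le R\}$. Algorithm~\ref{alg} is the method studied by \citet{wang2021non}, with $x_t=(\theta_t,\om_t)$.

\begin{algorithm}[ht]
\caption{Projected off-policy non-linear TDC}\label{alg}
\textbf{Input}: $T$, $\alpha$, $\beta$, $R$, $\theta_0$, $\om_0$
\begin{algorithmic}[1]
\STATE Draw $W$ uniformly from $\{0,\dots,T-1\}$, independently of the samples
\FOR{$t=0,\dots,W-1$}
\STATE $\theta_{t+1}=\theta_t+\alpha G(x_t,O_t)$
\STATE $\om_{t+1}=\Pi_R\big(\om_t+\beta H(x_t,O_t)\big)$
\ENDFOR
\end{algorithmic}
\textbf{Output}: $\theta_W$
\end{algorithm}

\subsection{Non-asymptotic Error Bounds}

We work under the four assumptions of \citet{wang2021non}. All constants in them are positive, and the last assumption concerns the Markovian setting only.

\begin{assumption}[Boundedness and smoothness]\label{as:smooth}
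Uniformly in $s$ and $\theta$, we have $|V_\theta(s)|\le C_v$, $\|\nabla V_\theta(s)\|\le C_\phi$ and $\|\nabla^2V_\theta(s)\|\le D_v$, and $\nabla^2V_\theta(s)$ is $L_V$-Lipschitz in $\theta$.
\end{assumption}

\begin{assumption}[Non-singularity]\label{as:eig}
$A_\theta\succeq\lambda_vI$ for every $\theta$.
\end{assumption}

\begin{assumption}[Bounded ratio]\label{as:rho}
$\pi(a|s)\le\rho_{\max}\pi_b(a|s)$ for all $s,a$. In particular, $\mE_\nu[\rho\,|\,s]=1$.
\end{assumption}

\begin{assumption}[Uniform ergodicity]\label{as:mix}
For some $m$ and $\kappa<1$, the behavior chain satisfies $d_{TV}(\mathbb P(s_t\in\cdot\,|\,s_0=s),\mu)\le m\kappa^t$ for all $s$ and all $t\geq1$.
\end{assumption}

We may take $m\ge1$, so that the last bound also holds at $t=0$. Put
\[
C_\delta=r_{\max}+(1+\gamma)C_v,\qquad
R_0=\frac{C_\phi C_\delta}{\lambda_v},\qquad
K_R=\frac{\gamma C_\phi^2+D_vC_\delta+2C_\phi D_vR}{\lambda_v}.
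\]
Then $|\delta|\le C_\delta$, $\|u_\theta\|\le\lambda_vR_0$ and $\|\om(\theta)\|\le R_0$.

\begin{theorem}\label{thm}
Let $R\ge R_0$, $0<\alpha\le\beta\le1$ and $3K_R^2\alpha\le\beta$. In both the i.i.d.\ and the Markovian setting, for every $T\ge1$ and every initialization,
\[
\mE\|\nabla J(\theta_W)\|^2\le C\Big(\frac1{\alpha T}+\beta\Big),
\]
where $C$ depends only on $R$, $r_{\max}$, $\gamma$ and the constants in the assumptions. The same conclusion holds if $3K_R^2\alpha\le\beta$ is replaced by the step-size conditions of \citet[Sections B.3 and C.3]{wang2021non}, recalled in Appendix~\ref{app:steps}.
\end{theorem}

\begin{corollary}\label{cor}
Suppose also that $\alpha=\Theta(T^{-a})$ and $\beta=\Theta(T^{-b})$ with $0<b\le a\le1$. Then, in both settings, $\mE\|\nabla J(\theta_W)\|^2=\mo(T^{a-1}+T^{-b})$. For $a=b=\frac12$ the bound is $\mo(1/\sqrt T)$.
\end{corollary}

\textbf{Remark 1.} For $\frac12\le a\le1$ and $0<b\le a$, Theorem 1 of \citet{wang2021non} gives
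\[
\mo\Big(\frac1{T^{1-a}}+\frac1{T^{1-b}}+\frac1{T^b}\Big)
\qquad\text{and}\qquad
\mo\Big(\frac{\log T}{T^{1-a}}+\frac1{T^{1-b}}+\frac{\log T}{T^b}\Big)
\]
in the i.i.d.\ and Markovian settings, respectively. Corollary~\ref{cor} implies both bounds. We read their statement as their proof does: the bound is in expectation, the step-sizes have exactly the stated orders, and ergodicity refers to the chain that generates the samples.

\textbf{Remark 2.} The projection radius is $\rho_{\max}R_0$ in the main text of that paper and $R_0$ in its appendix. Theorem~\ref{thm} covers both. When $b<a$, our step-size conditions hold for all large $T$. The last sentence of the theorem serves to match the admissible constant $\alpha/\beta$ when $a=b$.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

We prove the bound in four steps. The routine Lipschitz properties are checked in Appendix~\ref{app:lip}, and the last sentence of the theorem is proved in Appendix~\ref{app:steps}.

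Let the recursion run for all $t\geq0$ and write $\epsilon=\frac1{\alpha T}+\beta$. Constants in $\mo(\cdot)$ depend only on the quantities allowed for $C$. Until the end of Step~4 we assume $\om_0\in B_R$. Since $\beta\le1$, all iterates, before and after projection, then lie in the convex set
\[
\mathcal X=\mR^N\times B_{R^+},\qquad R^+=R+C_\phi(\rho_{\max}C_\delta+C_\phi R).
\]
Call a function of $x$, or of $(x,O)$, \emph{regular} if on $\mathcal X$ it is bounded and Lipschitz in $x$, with constants that are $\mo(1)$ uniformly in $O$. By Lemma~\ref{lem:lip}, $G$, $H$, $J$, $\nabla J$, the function $f$ below and $\nabla f$ are regular. As $\Pi_R$ is non-expansive and fixes $\om_t$, it follows that $\|x_{t+1}-x_t\|=\mo(\beta)$.

\medskip\noindent\textbf{Step 1.} We first describe the function that the fast iterate ascends,
\[
f(\theta,\om)=\mE_\nu\Big[\rho\delta\,\phi^\top\om-\tfrac12(\phi^\top\om)^2\Big]=u_\theta^\top\om-\tfrac12\om^\top A_\theta\om .
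\]
Assumption~\ref{as:smooth} lets us differentiate under the expectation, which gives
\[
\nabla_\theta f=\mE_\nu\big[\rho(\gamma\phi'-\phi)\phi^\top\om+(\rho\delta-\phi^\top\om)\nabla^2V_\theta(s)\om\big].
\]
Adding $\bar G$ leaves $\mE_\nu[\rho\delta\phi-\rho\phi\phi^\top\om]$, which is $u_\theta-A_\theta\om=\bar H$ because $\mE_\nu[\rho|s]=1$. Hence
\begin{equation}\label{eq:gradf}
\nabla_\theta f=\bar H-\bar G,\qquad \nabla_\om f=\bar H .
\end{equation}
Now $J(\theta)=2f(\theta,\om(\theta))$, the map $\om(\theta)=A_\theta^{-1}u_\theta$ is differentiable, and $\bar H=A_\theta(\om(\theta)-\om)$ vanishes at $\om=\om(\theta)$. The chain rule and Assumption~\ref{as:eig} give
\begin{equation}\label{eq:gradJ}
\nabla J(\theta)=-2\bar G(\theta,\om(\theta)),\qquad
\lambda_v\|\om-\om(\theta)\|\le\|\bar H(\theta,\om)\| .
\end{equation}
Since $\bar G(\theta,\cdot)$ is $\lambda_vK_R$-Lipschitz on $B_R$ (Lemma~\ref{lem:lip}), we obtain, for any $R\geq R_0$,
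\begin{equation}\label{eq:err}
\big\|\tfrac12\nabla J+\bar G\big\|\le K_R\|\bar H\|\qquad\text{on }\mR^N\times B_R .
\end{equation}
Finally, for a unit vector $e$ and $\tau\ge0$,
\begin{equation}\label{eq:ray}
\frac{d}{d\tau}f(\theta,\tau e)=\ip{e}{\bar H(\theta,\tau e)}=e^\top u_\theta-\tau\,e^\top A_\theta e\le\lambda_v(R_0-\tau).
\end{equation}
This is non-positive for $\tau\ge R$. As $\Pi_R$ moves points outside $B_R$ inward along such rays,
\begin{equation}\label{eq:proj}
f(\theta,\Pi_R\om)\ge f(\theta,\om)\qquad\text{for all }\theta,\om .
\end{equation}

\medskip\noindent\textbf{Step 2.} We next bound the stochastic bias.

\begin{lemma}\label{lem:bias}
If $\xi(x,O)$ is real-valued and regular, then $\big|\mE\,\xi(x_W,O_W)-\mE\,\bar\xi(x_W)\big|=\mo(\frac1T+\beta)$.
\end{lemma}

\begin{proof}
Let $\mathcal F_k$ be generated by $O_0,\dots,O_{k-1}$, so that it determines $x_0,\dots,x_k$. For $k\le t$, the law of $O_t$ given $\mathcal F_k$ is within $m\kappa^{t-k}$ of $\nu$ in total variation. In the i.i.d.\ setting this holds with $m=0$. In the Markovian setting it follows from Assumption~\ref{as:mix}, because $O_t$ is drawn from $s_t$ by the kernel that maps $\mu$ to $\nu$.

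Put $\zeta=\xi-\bar\xi$, $\Delta_0=\zeta(x_0,\cdot)$ and $\Delta_k=\zeta(x_k,\cdot)-\zeta(x_{k-1},\cdot)$ for $k\ge1$. Given $\mathcal F_k$, the function $\Delta_k$ is fixed and has mean zero under $\nu$. Its supremum norm is $\mo(1)$ for $k=0$ and $\mo(\beta)$ for $k\ge1$. Conditioning the $k$-th term on $\mathcal F_k$, we get
\[
|\mE\,\zeta(x_t,O_t)|=\Big|\sum_{k=0}^t\mE\,\Delta_k(O_t)\Big|
\le\sum_{k=0}^t2m\kappa^{t-k}\,\mE\|\Delta_k\|_\infty=\mo(\kappa^t+\beta).
\]
Averaging over $t=0,\dots,T-1$ proves the lemma.
\end{proof}

\noindent\textbf{Step 3.} A bounded function cannot keep decreasing along the iterates. The next lemma quantifies this. From now on, a function under $\mE$ whose argument is omitted is evaluated at $x_W$.

\begin{lemma}\label{lem:drift}
Let $F:\mathcal X\to\mR$ and $\nabla F$ be regular, and suppose that $F(\theta,\Pi_R\om)\le F(\theta,\om)$. Set $\sigma=\alpha$ if $F$ depends only on $\theta$, and $\sigma=\beta$ otherwise. Then
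\[
\mE\Big[\frac\alpha\sigma\ip{\nabla_\theta F}{\bar G}+\ip{\nabla_\om F}{\bar H}\Big]\ge-\mo(\epsilon).
\]
\end{lemma}

\begin{proof}
The function $\xi=\frac\alpha\sigma\ip{\nabla_\theta F}{G}+\ip{\nabla_\om F}{H}$ is regular, since $\alpha\le\sigma$. Dropping the projection and using that $\nabla F$ is Lipschitz, we have in both cases
\[
F(x_{t+1})\le F\big(\theta_t+\alpha G(x_t,O_t),\,\om_t+\beta H(x_t,O_t)\big)\le F(x_t)+\sigma\,\xi(x_t,O_t)+\mo(\sigma^2).
\]
Sum over $t<T$, divide by $\sigma T$ and take expectations. Since $F$ is bounded, this gives $\mE\,\xi(x_W,O_W)\ge-\mo(\frac1{\sigma T}+\sigma)$. The claim follows from Lemma~\ref{lem:bias} and $\alpha\le\sigma\le\beta\le1$.
\end{proof}

\noindent\textbf{Step 4.} We apply Lemma~\ref{lem:drift} twice. The choice $F=J$ gives $\mE\ip{\nabla J}{\bar G}\ge-\mo(\epsilon)$. Squaring \eqref{eq:err} and expanding its left side, we obtain
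\begin{equation}\label{eq:slow}
\tfrac14\mE\|\nabla J\|^2+\mE\|\bar G\|^2\le K_R^2\,\mE\|\bar H\|^2+\mo(\epsilon).
\end{equation}
The choice $F=-f$ is allowed by \eqref{eq:proj}, and by \eqref{eq:gradf} it gives
\[
\mE\|\bar H\|^2\le\frac\alpha\beta\,\mE\ip{\bar G-\bar H}{\bar G}+\mo(\epsilon).
\]
Since $\ip{\bar G-\bar H}{\bar G}\le\frac32\|\bar G\|^2+\frac12\|\bar H\|^2$ and $\alpha\le\beta$, this implies
\begin{equation}\label{eq:fast}
\mE\|\bar H\|^2\le\frac{3\alpha}\beta\,\mE\|\bar G\|^2+\mo(\epsilon).
\end{equation}
Substitute \eqref{eq:fast} into \eqref{eq:slow}. As $3K_R^2\alpha\le\beta$, the term in $\mE\|\bar G\|^2$ on the right is absorbed by the one on the left. What remains is $\mE\|\nabla J(\theta_W)\|^2=\mo(\epsilon)$.

If $\om_0\notin B_R$, condition on $O_0$ and apply this bound to the run $x_1,\dots,x_{T-1}$, for which $\om_1\in B_R$. The term $t=0$ adds only $\mo(1/T)$, because $\nabla J$ is bounded. \qed

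\section{Conclusion}

We derived the non-asymptotic bound for non-linear TDC from one inequality, applied to the MSPBE and to its saddle function. The argument needs no tracking error recursion, and it gives the rate $\mo(1/\sqrt T)$ for Markovian as well as i.i.d.\ samples.

\textbf{Limitations:} As in \citet{wang2021non}, the guarantee is first-order stationarity in expectation, and $\alpha/\beta$ must lie below a problem-dependent threshold. We have not optimized the constant $C$.

\appendix

\section{Lipschitz Continuity}\label{app:lip}

This section checks the properties used in Section~\ref{sec:proof}. The argument for $\nabla J$ is the standard one for the maximum of a strongly concave function \citep[see, e.g.,][]{lin2020}. It uses \eqref{eq:gradf} and \eqref{eq:gradJ}, which were derived directly from the assumptions.

\begin{lemma}\label{lem:lip}
The functions $G,H,f,\nabla f,J,\nabla J$ are regular. For any radius $R$, the map $\bar G(\theta,\cdot)$ is $\lambda_vK_R$-Lipschitz on $B_R$.
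\end{lemma}

\begin{proof}
The functions $\om,\rho,\delta,\phi,\phi'$ and $\nabla^2V_\theta(s)$ are regular by Assumptions~\ref{as:smooth} and~\ref{as:rho}. Sums, products and $\nu$-averages of regular functions are regular. This covers $G,H,\bar G,\bar H,f$ and, by \eqref{eq:gradf}, $\nabla f$. By \eqref{eq:gradJ} and $\bar H(\theta',\om(\theta'))=0$,
\[
\lambda_v\|\om(\theta')-\om(\theta)\|\le\|\bar H(\theta,\om(\theta'))-\bar H(\theta',\om(\theta'))\|=\mo(\|\theta-\theta'\|).
\]
So $J=2f(\theta,\om(\theta))$ and $\nabla J=-2\bar G(\theta,\om(\theta))$ are regular too. Finally, the Jacobian of $G$ in $\om$ is
\[
-\gamma\rho\,\phi'\phi^\top-(\rho\delta-\phi^\top\om)\nabla^2V_\theta(s)+\nabla^2V_\theta(s)\,\om\phi^\top .
\]
On $B_R$ its norm is at most $\rho(\gamma C_\phi^2+D_vC_\delta)+2C_\phi D_vR$, whose $\nu$-average is $\lambda_vK_R$.
\end{proof}

\section{Choice of Step-sizes}\label{app:steps}

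This section proves the last sentence of Theorem~\ref{thm}. We first show that the threshold for $\alpha/\beta$ need not depend on the projection radius.

\begin{lemma}\label{lem:radius}
Fix $R_1>R_0$. The bound in Theorem~\ref{thm} also holds if $3K_R^2\alpha\le\beta$ is replaced by $3K_{R_1}^2\alpha\le\beta$, with $C$ now depending on $R_1$ as well.
\end{lemma}

\begin{proof}
Let $Q(\om)=\max\{\|\om\|-R_0,0\}^2$. Both $Q$ and $\nabla Q=2(\om-\Pi_{R_0}\om)$ are regular, and $\Pi_R$ does not increase $Q$. By \eqref{eq:ray}, $\ip{\nabla Q}{\bar H}\le-2\lambda_vQ$, so Lemma~\ref{lem:drift} gives $\mE Q=\mo(\epsilon)$. Moreover, on $\mathcal X$,
\[
\big\|\tfrac12\nabla J+\bar G\big\|^2\le K_{R_1}^2\|\bar H\|^2+\mo(1)\,Q .
\]
For $\|\om\|\le R_1$ this follows from \eqref{eq:err} with radius $R_1$. Otherwise $Q\ge(R_1-R_0)^2$ and the left side is bounded. Hence \eqref{eq:slow} holds with $K_{R_1}$ in place of $K_R$, and the rest of Step~4 is unchanged.
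\end{proof}

The conditions of \citet{wang2021non} involve two constants, which in our notation are
\[
L_\om=K_{R_0}+\frac{C_\phi^2}{\lambda_v}\ge K_{R_0}+1,\qquad
L_g=\rho_{\max}(\gamma C_\phi^2+D_vC_\delta)+2C_\phi D_vR\ge\lambda_vK_{R_0}.
\]
In both settings they take $\alpha\le\beta\le1$ and require, among other things, $4L_g^2L_\om\alpha\le q$. Here $q$ is the contraction rate of their tracking recursion, and by its definition $q\le2\lambda_v\beta-(2L_g+1)L_\om\alpha$. Thus
\[
(4L_g^2+2L_g+1)L_\om\alpha\le2\lambda_v\beta .
\]
The explicit choice at the end of their Section B.3 has $(4L_\om L_g^2+2L_g+1)L_\om\alpha\le\lambda_v\beta$, so it also satisfies this inequality. Since $4L_g^2+1\ge4L_g$, we get $3L_\om L_g\alpha\le\lambda_v\beta$ in every case. As $K_{R_0}^2<L_\om L_g/\lambda_v$, there is a unique $R_1>R_0$ with $K_{R_1}^2=L_\om L_g/\lambda_v$. Lemma~\ref{lem:radius} applies with this $R_1$, which proves the last sentence of Theorem~\ref{thm}. \qed

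\end{document}
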